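\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sc}{\mathrm{Sc}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newtheorem{Prop}{Proposition}
\newtheorem{theorem}{Theorem}

\title{\bf Exact Equivalence of D- and G-Optimal Designs under Manifold Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kiefer--Wolfowitz equivalence of D-optimal and G-optimal designs has been claimed to extend to regularized regression on a Riemannian manifold. We show that with finitely many features it can fail at every sample size. We then prove that it holds exactly in the nonparametric model, on every closed manifold and for every elliptic penalty of order greater than the dimension, once the sample size passes a threshold. This includes Laplacian regularized least squares with any ambient Mat\'ern kernel. The common optimal design is unique, has a positive density, and makes the prediction variance constant. For spline penalties, its leading departure from the uniform design is an explicit multiple of the centered scalar curvature. For the ridge plus Laplacian penalty on a graph, the equivalence holds at every sample size, and one water-filling procedure produces all the optimal designs.
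\end{abstract}

\section{Introduction}

When labels are expensive and the covariates lie on a manifold, an experimenter has to decide where on the manifold to observe the response. Two aims compete. One is to learn as much as possible about the regression function as a whole, which leads to D-optimal designs. The other is to predict well at the worst location, which leads to G-optimal designs. For ordinary least squares, Kiefer and Wolfowitz (1960) proved that the two aims select the same designs.

Regression on manifolds is usually regularized, as in the model of Belkin, Niyogi and Sindhwani (2006). D- and G-criteria for this model were proposed by He (2010) and Chen et al.\ (2010). The main theorem of Li and Del Castillo (2019) states that the two criteria remain equivalent, and that both are characterized by a trace identity. The characterization of D-optimality is correct. The equivalence with G-optimality is false in the generality stated, as we show below. The question is therefore under which conditions on the manifold and the penalty a single design is optimal in both senses.

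The results we know of give bounds or limits, or rely on symmetry. Camilleri, Jamieson and Katz-Samuels (2021, Lemma 3) bound the regularized G-optimal value by the effective dimension of the D-optimal design, a quantity that Ma and Scarlett (2026) use in lower bounds for kernel bandits. Janz, Akhavan and Tsybakov (2026) find the maximum effective dimension of Mat\'ern kernels up to constant factors. Pauwels, Bach and Vert (2018) find the leading term of the prediction variance for a fixed design density in Euclidean space. Chakraborty, Dette and Kroll (2024) prove that the uniform design is optimal for unregularized eigenfunction regression on homogeneous manifolds. None of these results shows that the two regularized problems have the same solution on a manifold without symmetry.

This paper makes four contributions: a) a counterexample to the equivalence in the setting of Li and Del Castillo, valid for all positive regularization parameters; b) an exact equivalence theorem on every closed manifold, for elliptic penalties and all sufficiently large sample sizes; c) a formula for the effect of curvature on the optimal design and on the loss incurred by uniform sampling; and d) an equivalence theorem on graphs, with an algorithm that yields the optimal designs for all sample sizes.

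The proof of b) corrects an approximate solution until the prediction variance is exactly constant. This plan is modeled on Donaldson's (2001) construction of metrics with constant Bergman density. A related local inversion, of the map from potentials to ground state densities, appears in the preprint arXiv:2612.46419. Here we need estimates that are uniform in the sample size, and we need a second positive measure to certify G-optimality.

Section 2 sets up the problem and gives the counterexample. Section 3 contains the equivalence theorem and the curvature formula. Section 4 treats graphs and the algorithm, Section 5 works out two examples, and Section 6 concludes. All propositions are proved in the Supplementary Material.

\section{Optimal Design under Manifold Regularization}

\subsection{Regularized Design Criteria}

Let $\X$ be a compact metric space. Let $\mathcal H$ be a real Hilbert space of regression functions whose squared norm is the penalty, with $f(z)=\langle f,g(z)\rangle_{\mathcal H}$ for a continuous map $g:\X\to\mathcal H$. A \emph{design} is a probability measure $\xi$ on $\X$. An \emph{allocation} is a finite nonnegative measure; at sample size $n>0$ the design $\xi$ gives the allocation $w=n\xi$. Define
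\begin{equation}
M(w)=I+\int g\otimes g\,dw,\qquad k_w(x,y)=\langle g(x),M(w)^{-1}g(y)\rangle_{\mathcal H},\qquad d(z,w)=k_w(z,z).
\end{equation}
We call $d$ the prediction variance. It is the posterior variance under unit noise and the Gaussian prior associated with the penalty. We study three statements about a design $\xi$:
\begin{enumerate}
\item $\xi$ maximizes $\det M(n\xi)$ (D-optimality);
\item $\xi$ minimizes $\max_{z\in\X}d(z,n\xi)$ (G-optimality);
\item $\max_{z\in\X}d(z,n\xi)=n^{-1}\Tr\{I-M(n\xi)^{-1}\}$.
\end{enumerate}
In infinite dimensions $\det$ is the Fredholm determinant.

For a model $f=\beta^\top\phi$ with $p$ features and penalty $\beta^\top C\beta$, put $M_{Lap}=C+n\int\phi\phi^\top d\xi$. Then $\det M=\det M_{Lap}/\det C$ and $d=\phi^\top M_{Lap}^{-1}\phi$, and the trace in statement 3 is $p-\Tr\{M_{Lap}^{-1}C\}$. Li and Del Castillo take $n=1$ and
\begin{equation}\label{C}
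C=\lambda_AI_p+\lambda_I\int_\M\phi\,\Delta\phi^\top d\mu ,
\end{equation}
where $\Delta\ge0$ is the Laplace--Beltrami operator and $\mu$ is the volume measure. Increasing $n$ is the same as decreasing $\lambda_A$ and $\lambda_I$ in proportion.

The following facts are standard in general equivalence theory and Bayesian design (Kiefer, 1974; Chaloner and Verdinelli, 1995).

\begin{Prop}\label{basic}
Statements 1 and 3 are equivalent, and they hold if and only if $d(\cdot,n\xi)$ is maximal at every point of $\supp\xi$. D-optimal designs exist, and they all have the same operator $M$. Two allocations with the same function $d$ have the same operator $M$.
\end{Prop}

\subsection{Elliptic Penalties}

Let $\M$ be a smooth, connected, closed Riemannian manifold of dimension $m$. Brackets $\langle\cdot,\cdot\rangle$ without a subscript denote the $L^2(\mu)$ pairing. We use the basic calculus of pseudodifferential operators with symbols of type $(1,0)$ (Shubin, 2001).

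An \emph{elliptic penalty of order $2s>m$} is a real symmetric pseudodifferential operator $P$ of order $2s$ with two properties. First, $\langle f,Pf\rangle$ is equivalent to the squared Sobolev norm $\|f\|^2_{H^s}$. Second, there is a smooth positive function $\sigma(x,\eta)$ on $T^*\M\setminus0$, homogeneous of degree $2s$ in $\eta$, such that in each chart the symbol of $P$ differs from $\sigma$, for $|\eta|\ge1$, by a symbol of order less than $2s$. We take $\mathcal H=H^s(\M)$ with squared norm $\langle f,Pf\rangle$. The condition $2s>m$ is what makes point evaluation continuous.

One example is the spline penalty $P=\lambda_A+\lambda_I\Delta^s$, with an integer $s>m/2$ and $\lambda_A,\lambda_I>0$. Another is the Laplacian regularized least squares penalty
\begin{equation}\label{laprls}
\lambda_A\|f\|^2_{\mathcal H_{\mathcal K}}+\lambda_I\int_\M|\nabla f|^2d\mu,\qquad \lambda_A>0,\ \lambda_I\ge0,
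\end{equation}
where $\M$ is embedded in $\mathbb R^D$ and $\mathcal K$ is a Mat\'ern kernel on $\mathbb R^D$ of any smoothness $\vartheta>0$. To see this, let $K$ be the integral operator of $\mathcal K$ on $\M$. The ambient convolution operator has principal symbol proportional to $|\eta|^{-2\vartheta-D}$. In tubular coordinates, restricting its kernel to $\M$ integrates the symbol over the $D-m$ normal frequencies. Hence $K$ is elliptic, with principal symbol proportional to $|\eta|^{-2\vartheta-m}$. It is positive definite because the spectral density is positive. The least squared norm of an extension of $f$ to $\mathbb R^D$ is $\langle f,K^{-1}f\rangle$ (Aronszajn, 1950). Thus (\ref{laprls}) corresponds to the elliptic penalty $P=\lambda_AK^{-1}+\lambda_I\Delta$.

\subsection{Failure of the Unconditional Equivalence}

Every design satisfies statement 3 with $\ge$ in place of $=$, and the D-optimal design gives equality. Li and Del Castillo (2019) conclude from this that it is G-optimal. The lower bound, however, changes with the design, and the conclusion can fail.

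\begin{Prop}\label{counter}
Let $\X=\M=\{x\in\mathbb R^2:x_1^4+x_2^4=1\}$ and let $n>0$.
\begin{enumerate}
\item[(a)] For $\phi(x)=(x_1,2x_2)^\top$ and the penalty (\ref{C}) with any $\lambda_A>0$, $\lambda_I\ge0$, no design is both D-optimal and G-optimal.
\item[(b)] There is an elliptic penalty on $\M$ for which no design is both D-optimal and G-optimal at this $n$.
\end{enumerate}
\end{Prop}

A correct theorem therefore needs an assumption on the model, and for general elliptic penalties it also needs a threshold on $n$.

\section{Exact Equivalence Theorem on Manifolds}

We begin with three auxiliary results. The first applies to any model of Section 2.1. It uses a measure on the set of worst locations, as is customary in minimax design (Wong, 1992).

\begin{Prop}\label{cert}
Let $\xi^*$ be D-optimal and $w=n\xi^*$. Suppose that $\nu$ is a probability measure on $\X$ with $\supp\xi^*\subseteq\supp\nu$, and that both $d(\cdot,w)$ and
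\[
U(x)=\int k_w(x,y)^2\,d\nu(y)
\]
attain their maxima over $\X$ at every point of $\supp\nu$. Then statements 1, 2 and 3 are equivalent.
\end{Prop}

Now let $\X=\M$ and let $P$ be an elliptic penalty. Put
\begin{equation}
b=1-\frac m{2s},\qquad \omega(x)=\frac1{(2\pi)^m}\int_{T_x^*\M}\frac{d\eta}{1+\sigma(x,\eta)},\qquad Z=\int_\M\omega^{1/b}d\mu .
\end{equation}
The operator $M(w)$ determines $w$, because $\langle f,(M(w)-I)1\rangle_{\mathcal H}=\int f\,dw$. If $w$ has a continuous density $W$, then $k_w$ is the kernel of $(P+W)^{-1}$.

For a bounded operator $A:H^{-s}\to H^s$, write $\diag A(x)=\langle\delta_x,A\delta_x\rangle$. For a length scale $0<h\le1$ and a positive continuous function $v$, define
\begin{equation}\label{F}
R=(h^{2s}P+v)^{-1},\qquad F_h(v)=h^m\diag R,\qquad T_j(u_1,\dots,u_j)=h^m\diag(Ru_1R\cdots u_jR),
\end{equation}
where functions act by multiplication. Then
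\begin{equation}\label{scale}
d(\cdot,h^{-2s}v\mu)=h^{2s-m}F_h(v).
\end{equation}

The next result is a local Weyl law. Its first limit is the counterpart on manifolds of the formula of Pauwels et al.\ (2018).

\begin{Prop}\label{weyl}
For smooth $v>0$ and smooth $u$, we have $F_h(v)\to\omega v^{-b}$ and $T_1u\to b\,\omega v^{-b-1}u$ in $C^\infty(\M)$ as $h\to0$.
\end{Prop}

For each $h$ the operator $T_1$ gains $2s$ derivatives, while its limit gains none. To invert it uniformly we use norms that combine two scales. Let $J=(1+h^2\Delta)^{1/2}$ and $\|f\|_{\pm s}=\|J^{\pm s}f\|_{L^2}$. Fix finitely many divergence-free vector fields $X_i$ that span every tangent space (see the Supplementary Material). Write $X^\alpha$ for an ordered product of $|\alpha|$ of them. For an even integer $q>2s+m$, let $E_\pm$ be the space $H^{q\pm s}(\M)$ with the norm
\[
\|f\|_{E_\pm}=\sum_{|\alpha|\le q}\|X^\alpha f\|_{\pm s}.
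\]
Constants implied by $\lesssim$ and $\asymp$ never depend on $h$.

\begin{Prop}\label{unif}
Fix a smooth $v>0$. For $0<h\le1$:
\begin{enumerate}
\item[(a)] $\|u\|_{C^{q/2}}\lesssim\|u\|_{E_-}\le\|u\|_{E_+}\lesssim\|u\|_{H^{q+s}}$;
\item[(b)] $\|T_j(u_1,\dots,u_j)\|_{E_+}\le c^j\prod_i\|u_i\|_{E_-}$, with $c$ independent of $h$ and $j$;
\item[(c)] $T_1:E_-\to E_+$ is invertible and $\|T_1^{-1}\|\lesssim1$.
\end{enumerate}
\end{Prop}

These propositions lead to the main result.

\begin{theorem}[\textbf{Exact Equivalence on Manifolds}]\label{main}
Let $P$ be an elliptic penalty on a closed connected Riemannian manifold $\M=\X$. There is $n_0$ such that, for every $n>n_0$, the following statements about a design $\xi$ are equivalent:
\begin{enumerate}
\item $\xi$ maximizes $\det M(n\xi)$;
\item $\xi$ minimizes $\max_{z}d(z,n\xi)$;
\item $\max_{z}d(z,n\xi)=n^{-1}\Tr\{I-M(n\xi)^{-1}\}$;
\item $d(\cdot,n\xi)$ is constant on $\M$.
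\end{enumerate}
Exactly one design satisfies them. It has a positive continuous density $\rho_n$, and $n\rho_n(z)$ is strictly increasing in $n$ for each $z$. For every $\ell$, the density is of class $C^\ell$ for large $n$, and as $n\to\infty$,
\begin{equation}\label{limits}
\rho_n\to\omega^{1/b}/Z\ \text{ in }C^\ell,\qquad t_n:=\min_\xi\max_zd(z,n\xi)\sim(Z/n)^b .
\end{equation}
\end{theorem}

\noindent\textbf{Proof}

\textbf{(1) An allocation with constant variance.}
Take $v=v_0:=\omega^{1/b}$ in (\ref{F}) and put $e_h=F_h(v_0)-1$. By Propositions \ref{weyl} and \ref{unif}(a),
\begin{equation}\label{approx}
\|e_h\|_{E_+}\to0,\qquad \|T_1v_0-b\|_{E_+}\to0 .
\end{equation}
On a small ball $\|u\|_{E_-}\le r_0$, with $r_0$ independent of $h$, we have $|u|\le v_0/2$. The Neumann series then gives
\[
F_h(v_0+u)=1+e_h-T_1u+\mathcal N(u),\qquad \mathcal N(u)=\sum_{j\ge2}(-1)^jT_j(u,\dots,u).
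\]
For small $r_0$, Proposition \ref{unif}(b) shows that $\mathcal N$ is an analytic map from this ball into $E_+$, with $\|\mathcal N(u)\|_{E_+}\lesssim\|u\|_{E_-}^2$ and $\|D\mathcal N(u)\|\lesssim\|u\|_{E_-}$. By Proposition \ref{unif}(c) we may also assume $\|T_1^{-1}D\mathcal N(u)\|\le1/2$. For small $h$, the map $u\mapsto T_1^{-1}(e_h+\mathcal N(u))$ is therefore a contraction of the ball into itself. Its fixed point satisfies
\begin{equation}\label{uh}
\|u_h\|_{E_-}\lesssim\|e_h\|_{E_+}\to0,\qquad \|u_h-T_1^{-1}e_h\|_{E_-}\lesssim\|e_h\|_{E_+}^2 .
\end{equation}
The function $v_h=v_0+u_h$ is positive and $F_h(v_h)=1$. By (\ref{scale}), the allocation $w_h=h^{-2s}v_h\mu$ has constant variance $h^{2s-m}$. By Proposition \ref{basic} it is the only allocation with this variance, so it does not depend on $q$.

\textbf{(2) A positive certificate.}
The operator $\widetilde T=-DF_h(v_h)=T_1-D\mathcal N(u_h)$ is invertible, with $\|\widetilde T^{-1}\|\lesssim1$. Differentiating the resolvent shows that
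\begin{equation}\label{Ttilde}
\widetilde Tu(x)=h^{m-4s}\int k_{w_h}(x,y)^2u(y)\,d\mu(y).
\end{equation}
Let $\varphi_h$ solve $\widetilde T\varphi_h=b$. By (\ref{approx}) and (\ref{uh}),
\[
\|\varphi_h-v_0\|_{E_-}\lesssim\|b-T_1v_0\|_{E_+}+\|D\mathcal N(u_h)v_0\|_{E_+}\to0 .
\]
Hence $\varphi_h\to v_0$ uniformly. Fix $h_0$ so that $v_h$ exists and $\varphi_h>0$ for all $h\le h_0$.

\textbf{(3) Every large sample size occurs.}
For $h<h_0$ and $t=h^{2s-m}$, write $W_t=h^{-2s}v_h$. At fixed $h$, the inverse function theorem gives a $C^1$ curve $v(\theta)$ in $E_-$, for $\theta$ near 1, with
\[
v(1)=v_h,\qquad F_h(v(\theta))=\theta,\qquad v'(1)=-\varphi_h/b<0 .
\]
Uniqueness in step (1) gives $W_{\theta t}=h^{-2s}v(\theta)$. So $W_t$ is continuous in $t$ in the uniform norm, and strictly decreasing in $t$ at each point. Its mass tends to infinity as $t\to0$. Thus there is $n_0$ such that each $n>n_0$ is the mass of exactly one $w_h$ with $h<h_0$, and $h\to0$ as $n\to\infty$. Put $\xi^*=w_h/n=\rho_n\mu$. Then $n\rho_n$ is strictly increasing in $n$.

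\textbf{(4) 1 $\Leftrightarrow$ 3 $\Leftrightarrow$ 4.}
By Proposition \ref{basic}, 4 $\Rightarrow$ 1 $\Leftrightarrow$ 3. In particular $\xi^*$ is D-optimal. It is the only D-optimal design, since $M(w)$ determines $w$. Hence 1 $\Rightarrow$ 4.

\textbf{(5) 1 $\Leftrightarrow$ 2.}
Let $\nu$ be the probability measure proportional to $\varphi_h\mu$. Its support is $\M$. The variance $d(\cdot,w_h)$ is constant, and by (\ref{Ttilde}) so is $U$. Proposition \ref{cert} applies.

\textbf{(6) Limits.}
Taking $q\ge2\ell$ in (\ref{uh}) gives $v_h\to v_0$ in $C^\ell$. Hence $n\sim h^{-2s}Z$ and $\rho_n\to v_0/Z$ in $C^\ell$. Finally, $t_n=h^{2sb}\sim(Z/n)^b$.
\done

The monotonicity has a practical meaning: an optimal allocation can be enlarged to an optimal allocation of any greater size without discarding observations. Also, $t_n$ is a lower bound on the maximum prediction variance that holds for every design, including every exact design with $n$ runs.

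For spline penalties $\omega$ is constant, so the limit in (\ref{limits}) is uniform. The geometry enters at the next order. Let $\Sc$ be the scalar curvature, $\overline{\Sc}$ its average, and $V=\mu(\M)$. Define the positive constant
\[
\kappa=\frac{(m-2)\sin(\pi m/2s)}{2\sin(\pi(m-2)/2s)}\quad(m\ge3),\qquad \kappa=\frac s\pi\sin\frac\pi s\quad(m=2).
\]
The following expansion is a consequence of known heat kernel asymptotics.

\begin{Prop}\label{heat}
Let $m\ge2$ and let $s>m/2$ be an integer. There is $c_0>0$ such that, in $C^\infty(\M)$ as $\tau\to\infty$,
\[
\diag(\Delta^s+\tau)^{-1}=c_0\tau^{-b}\Big\{1+\frac\kappa6\,\Sc\,\tau^{-1/s}+O(\tau^{-2/s})\Big\}.
\]
\end{Prop}

\begin{theorem}[\textbf{Curvature Correction}]\label{curv}
Let $m\ge2$ and let $P=\lambda_A+\lambda_I\Delta^s$ be a spline penalty. Put $r_n=(\lambda_IV/n)^{1/s}$. As $n\to\infty$, in every $C^\ell$ norm,
\begin{equation}\label{dens}
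V\rho_n=1+\frac{\kappa}{6b}\,(\Sc-\overline{\Sc})\,r_n+o(r_n).
\end{equation}
The uniform design satisfies
\begin{equation}\label{loss}
\frac{\max_zd(z,n\mu/V)}{t_n}=1+\frac\kappa6\,(\max\Sc-\overline{\Sc})\,r_n+o(r_n).
\end{equation}
In particular, unless the scalar curvature is constant, the uniform design is neither D-optimal nor G-optimal for large $n$.
\end{theorem}

\noindent\textbf{Proof}

Here $v_0$ is constant. Apply Proposition \ref{heat} with $\tau=(h^{-2s}v+\lambda_A)/\lambda_I$, and use $s\ge2$ and $F_h(v_0)\to1$. Uniformly over constants $v$ near $v_0$,
\begin{equation}\label{const}
F_h(v)=(v/v_0)^{-b}\Big\{1+\frac\kappa6\,\Sc\,h^2(\lambda_I/v)^{1/s}+O(h^4)\Big\}\quad\text{in }C^\infty .
\end{equation}
Since $n\sim h^{-2s}v_0V$, we have $h^2(\lambda_I/v_0)^{1/s}\sim r_n$. So $e_h=\frac\kappa6\Sc\,r_n+o(r_n)$ in $E_+$. Proposition \ref{weyl} gives $T_1\Sc\to(b/v_0)\Sc$, and Proposition \ref{unif}(c) then gives $T_1^{-1}\Sc=(v_0/b)\Sc+o(1)$ in $E_-$. By (\ref{uh}),
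\[
v_h/v_0=1+\frac\kappa{6b}\,\Sc\,r_n+o(r_n)\quad\text{in }C^{q/2}.
\]
Let $\bar v_h$ be the average of $v_h$. Then $V\rho_n=v_h/\bar v_h$, which proves (\ref{dens}). By (\ref{scale}), the left side of (\ref{loss}) is $\max F_h(\bar v_h)$. Substituting $v=\bar v_h$ in (\ref{const}) proves (\ref{loss}).
\done

\section{Algorithm on Graphs and Convergence Analysis}

In applications the manifold is often represented by a weighted graph on $N$ data points, with Laplacian $L$ (the degree matrix minus the weight matrix). Let $\mathcal H=\mathbb R^N$ with a positive definite penalty $f^\top Cf$, and let $\X$ be the nonempty set of vertices that may be labeled. Then $k_w=(C+W)^{-1}$, where $W$ is the diagonal matrix with entries $w_x$.

For $\lambda_A>0$ and $\lambda_I\ge0$, the matrix $C=\lambda_AI+\lambda_IL$ is \emph{strictly diagonally dominant}: $C_{xx}>\sum_{y\ne x}|C_{xy}|$ for all $x$. A kernel model with invertible Gram matrix $K$ has $C=\lambda_AK^{-1}+\lambda_IL$, which need not be.

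On a graph the certificate comes from a maximum principle. When the off-diagonal entries of $C$ are nonpositive, this principle belongs to the theory of Hadamard powers of inverse M-matrices (Chen, 2004; Dellacherie, Mart\'inez and San Mart\'in, 2009). We give a direct proof that allows either sign.

\begin{Prop}\label{maxp}
Suppose that $C+W$ is strictly diagonally dominant, and let $H_{xy}=k_w(x,y)^2$. For every nonempty vertex set $S$, the vector $H_{SS}^{-1}\mathbf 1$ has positive entries. Let $\nu(w,S)$ be this vector, normalized to sum to one and extended by zero. Then $H\nu(w,S)$ is constant on $S$ and strictly smaller elsewhere.
\end{Prop}

\begin{theorem}[\textbf{Exact Equivalence on Graphs}]\label{graph}
Statements 1, 2 and 3 are equivalent, and exactly one design satisfies them, in each of the following cases:
\begin{enumerate}
\item[(a)] $C$ is strictly diagonally dominant, and $\X$ and $n>0$ are arbitrary;
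\item[(b)] $C$ is arbitrary, $\X$ contains all vertices, and $n\ge N\max_x\sum_{y\ne x}|C_{xy}|$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof}

By Proposition \ref{basic} there is a unique D-optimal allocation $w$. Let $t=\max_{z\in\X}d(z,w)$ and $Q=C+W$. In case (a), $Q$ is strictly diagonally dominant. In case (b), statement 3 gives $nt=N-\Tr\{Q^{-1}C\}<N$. So $Q_{xx}\ge1/(Q^{-1})_{xx}\ge1/t>n/N$, and again $Q$ is strictly diagonally dominant.

The set $S=\{z\in\X:d(z,w)=t\}$ contains $\supp w$. By Proposition \ref{maxp}, the measure $\nu(w,S)$ meets the conditions of Proposition \ref{cert}.
\done

The certificate also says where the next observations should go. This gives the following procedure, in which $n$ increases continuously.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Water-filling on a graph
\smallskip\hrule\smallskip
\noindent\textbf{Input:} a strictly diagonally dominant $C$ and a region $\X$. Start from $n=0$ and $w=0$.
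\begin{enumerate}
\item Let $S$ be the set of maximizers of $d(\cdot,w)$ in $\X$.
\item Keeping $S$ fixed, follow the equation $dw/dn=\nu(w,S)$.
\item When the variance at a vertex of $\X\setminus S$ first equals the variance on $S$, return to step 1.
\end{enumerate}
\noindent\textbf{Output:} the designs $w(n)/n$ for $n>0$.
\smallskip\hrule\medskip

\begin{theorem}[\textbf{Convergence in Finitely Many Phases}]
Algorithm 1 performs step 1 at most $|\X|$ times. For every $n>0$, the design $w(n)/n$ is both D-optimal and G-optimal. In particular, the optimal allocation is nondecreasing in $n$.
\end{theorem}

\noindent\textbf{Proof}

The vector field $\nu(\cdot,S)$ is smooth near the nonnegative orthant. On the orthant it is positive on $S$, zero elsewhere, and sums to one. So the solution is nondecreasing, has mass $n$, and cannot blow up. Along it, the derivative of $d(x,w)$ in $n$ is $-(H\nu(w,S))_x$, which is the same for all $x\in S$. The variances on $S$ therefore stay equal, and they stay maximal in $\X$ until step 3 is triggered. At that moment $S$ strictly grows. Hence $w(n)$ is always supported on maximizers of $d$. Proposition \ref{basic} and Theorem \ref{graph}(a) finish the proof.
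\done

\section{Examples}

\subsection{A Torus}

Consider a torus of revolution in $\mathbb R^3$ with radii $R_1>R_2$. Let $\theta$ be the angle around the tube, with $\theta=0$ on the outer equator. Then
\[
V=4\pi^2R_1R_2,\qquad \Sc=\frac{2\cos\theta}{R_2(R_1+R_2\cos\theta)},\qquad\overline{\Sc}=0 .
\]
For $P=\lambda_A+\lambda_I\Delta^2$ we have $b=1/2$ and $\kappa=2/\pi$. Theorem \ref{curv} gives
\[
V\rho_n=1+\frac{8\cos\theta}{3R_2(R_1+R_2\cos\theta)}\sqrt{\frac{\lambda_IR_1R_2}{n}}+o(n^{-1/2}).
\]
The optimal design places more observations per unit area on the outer side than on the inner side.

\subsection{A Path with Three Vertices}

Let $C=I+L$ on the path $1$--$2$--$3$, and let $w=(a,c,a)$. The variances at an end and at the center are proportional to $(2+a)(3+c)-1$ and $(2+a)^2$. Algorithm 1 labels only the two ends until $n=\sqrt5-1$. From then on it follows the curve $c=a-1+1/(2+a)$, on which all three variances agree.

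\section{Conclusions}

Regularization can destroy the equivalence of D- and G-optimality. We have shown that ellipticity restores it exactly on every closed manifold for large sample sizes, and that diagonal dominance restores it on every graph for all sample sizes. In both cases the reason is that the direction in which the D-optimal allocation grows is a positive measure, and this measure certifies G-optimality.

Several questions remain. The threshold in Theorem \ref{main} cannot be removed, but our proof does not give its value. The theorem does not cover manifolds with boundary or proper subregions. It also does not cover the Gaussian kernel, which we treat only on finite sets, through Theorem \ref{graph}(b). Finally, like the Kiefer--Wolfowitz theorem, our results concern continuous designs, and we have not quantified the cost of rounding them.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
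\item Aronszajn, N. (1950). Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 337--404.
\item Belkin, M., P. Niyogi, and V. Sindhwani (2006). Manifold regularization: A geometric framework for learning from labeled and unlabeled examples. \emph{J. Mach. Learn. Res.} 7, 2399--2434.
\item Camilleri, R., K. Jamieson, and J. Katz-Samuels (2021). High-dimensional experimental design and kernel bandits. \emph{Proc. ICML}.
\item Chakraborty, S., H. Dette, and M. Kroll (2024). Optimal designs for regression on Lie groups. arXiv:2410.00429.
\item Chaloner, K. and I. Verdinelli (1995). Bayesian experimental design: A review. \emph{Statist. Sci.} 10, 273--304.
\item Chen, C., Z. Chen, J. Bu, C. Wang, L. Zhang, and C. Zhang (2010). G-optimal design with Laplacian regularization. \emph{Proc. AAAI}, 413--418.
\item Chen, S. (2004). A property concerning the Hadamard powers of inverse M-matrices. \emph{Linear Algebra Appl.} 381, 53--60.
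\item Dellacherie, C., S. Mart\'inez, and J. San Mart\'in (2009). Hadamard functions of inverse M-matrices. \emph{SIAM J. Matrix Anal. Appl.} 31, 289--315.
\item Donaldson, S. K. (2001). Scalar curvature and projective embeddings, I. \emph{J. Differential Geom.} 59, 479--522.
\item Fegan, H. D. and P. Gilkey (1985). Invariants of the heat equation. \emph{Pacific J. Math.} 117, 233--254.
\item Gilbarg, D. and N. S. Trudinger (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.
\item Gilkey, P. (1995). \emph{Invariance Theory, the Heat Equation, and the Atiyah--Singer Index Theorem} (2nd ed.). CRC Press.
\item He, X. (2010). Laplacian regularized D-optimal design for active learning and its application to image retrieval. \emph{IEEE Trans. Image Process.} 19, 254--263.
\item Janz, D., A. Akhavan, and A. B. Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
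\item Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). \emph{Ann. Statist.} 2, 849--879.
\item Kiefer, J. and J. Wolfowitz (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.
\item Li, H. and E. Del Castillo (2019). Optimal design of experiments on Riemannian manifolds. arXiv:1911.02192. Our comments refer to the version dated November 25, 2019.
\item \emph{Local well-posedness of Kohn--Sham inversion on closed manifolds}. Preprint, arXiv:2612.46419.
\item Ma, C. and J. Scarlett (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
\item Pauwels, E., F. Bach, and J.-P. Vert (2018). Relating leverage scores and density using regularized Christoffel functions. \emph{Proc. NeurIPS}.
\item Shubin, M. A. (2001). \emph{Pseudodifferential Operators and Spectral Theory} (2nd ed.). Springer.
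\item Wong, W. K. (1992). A unified approach to the construction of minimax designs. \emph{Biometrika} 79, 611--619.
\end{list}}

\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\noindent\textbf{Proof of Proposition \ref{basic}:}

We have $\int d(z,w)\,dw(z)=\Tr\{I-M(w)^{-1}\}$. So statement 3 says that the maximum of $d$ equals its $\xi$-average, that is, that $d$ is maximal on $\supp\xi$.

Let $M=M(w)$, $M'=M(w')$ and $B=M^{-1/2}(M'-M)M^{-1/2}$. The inequality $\log\det(I+B)\le\Tr B$ gives
\begin{equation}\label{concave}
\log\det M'-\log\det M\le\int d(z,w)\,(w'-w)(dz),
\end{equation}
with equality only if $M'=M$. Hence statement 3 implies statement 1. Conversely, the derivative of $\log\det M(n\xi)$ in the direction $\delta_z-\xi$ is $n\{d(z,n\xi)-\int d(\cdot,n\xi)\,d\xi\}$, so statement 1 implies statement 3. The equality case of (\ref{concave}) now shows that the optimal $M$ is unique.

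The map $\xi\mapsto M(n\xi)-I$ is continuous from the weak topology to the trace norm, so a maximizer exists. Finally, suppose that $d(\cdot,w)=d(\cdot,w')$. Adding (\ref{concave}) to the same inequality with $w$ and $w'$ exchanged forces equality, so $M=M'$.
\done

\noindent\textbf{Proof of Proposition \ref{counter}:}

(a) The curve is invariant under sign changes and exchange of the coordinates, so $\int x\,\Delta x^\top d\mu=\gamma I_2$ with $\gamma>0$. Rescaling the second parameter, we may take the features to be $(x_1,x_2)$ and the penalty to be diagonal, with entries
\[
c_1=\lambda_A+\gamma\lambda_I\ \ne\ c_2=\lambda_A/4+\gamma\lambda_I .
\]
The D-optimal matrix $M_{Lap}$ is unique, hence invariant under sign changes, hence diagonal. A diagonal $M_{Lap}$ has entries $M_i=c_i+na_i$, where $a_i=\int x_i^2d\xi$. Its two criteria are
\[
\det M_{Lap}=M_1M_2,\qquad \max_xd=(M_1^{-2}+M_2^{-2})^{1/2}.
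\]
The vector $a$ lies in the convex hull of the arc $\{a\ge0:|a|=1\}$. Each point of the arc comes from a design that is invariant under sign changes. The product $M_1M_2$ increases in each $a_i$, and it increases on leaving either endpoint along the arc. So the D-optimal $a$ is an interior point of the arc, and stationarity gives $a_1M_1=a_2M_2$.

If the same design were G-optimal, stationarity of the second criterion along the arc would give $a_1M_1^3=a_2M_2^3$. Then $M_1=M_2$ and $a_1=a_2$, so $c_1=c_2$, a contradiction.

(b) Let $K_0$ be the smoothing operator with kernel $\sum_ix_iy_i/c_i$. For $\varepsilon>0$, the operator $P_\varepsilon=\{K_0+\varepsilon(1+\Delta)^{-1}\}^{-1}$ is an elliptic penalty of order 2. Its criteria can be computed from the feature map $g_0\oplus\sqrt\varepsilon\,g_1$, where $g_0$ and $g_1$ are feature maps of the kernels of $K_0$ and $(1+\Delta)^{-1}$. Both criteria are therefore jointly continuous in $\varepsilon\ge0$ and $\xi$, and at $\varepsilon=0$ they are those of part (a). If a common optimal design existed for a sequence $\varepsilon\to0$, a weak limit point would contradict (a).
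\done

\noindent\textbf{Proof of Proposition \ref{cert}:}

Let $M=M(w)$ and $t=\max d(\cdot,w)$. Let $\xi'$ be any design and $M'=M(n\xi')$. With $f_y=M^{-1}g(y)$, expanding the square below gives
\[
d(y,n\xi')=d(y,w)-\langle f_y,(M'-M)f_y\rangle_{\mathcal H}+\|M'^{-1/2}(M'-M)f_y\|_{\mathcal H}^2 .
\]
Since $f_y(x)=k_w(x,y)$, integration against $\nu$ yields
\[
\max_yd(y,n\xi')\ \ge\ t+n\int U\,d(\xi^*-\xi')+\int\|M'^{-1/2}(M'-M)f_y\|^2_{\mathcal H}\,d\nu(y).
\]
Both integrals are nonnegative. So $\xi^*$ is G-optimal, and by Proposition \ref{basic} so is every D-optimal design.

If $\xi'$ is G-optimal, the last integral vanishes, and $(M'-M)f_y=0$ for all $y\in\supp\nu$. Let $\mathcal S$ be the closed span of $\{g(y):y\in\supp\nu\}$. Because $\supp\xi^*\subseteq\supp\nu$, the operator $M$ maps $\mathcal S$ onto itself and is the identity on $\mathcal S^\perp$. So these $f_y$ span a dense subspace of $\mathcal S$, and $M'=M$ on $\mathcal S$. Being self-adjoint, $M'$ preserves $\mathcal S^\perp$, where $M'\succeq I=M$. Hence $\det M'\ge\det M$, and $\xi'$ is D-optimal.
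\done

\noindent\textbf{Estimates used for Propositions \ref{weyl} and \ref{unif}:}

We use charts in which $\mu$ is Lebesgue measure. They are obtained by replacing the first coordinate by an integral of the volume density. For a cutoff $\chi$ and $i\ne j$, the field $\partial_j(\chi y_j)\partial_i-\partial_i(\chi y_j)\partial_j$ is divergence-free, and it equals $\partial_i$ on any open set where $\chi=1$. This supplies the fields $X_i$ when $m\ge2$. When $m=1$ we take the unit tangent field.

By the spectral theorem,
\begin{equation}\label{norm}
\|f\|_s^2\asymp\|f\|_{L^2}^2+h^{2s}\|f\|_{H^s}^2 .
\end{equation}
Hence multiplication by a fixed smooth function is uniformly bounded for $\|\cdot\|_{\pm s}$. Write $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$. For $f$ supported in a fixed compact subset of a chart, (\ref{norm}) and duality give $\|f\|_{\pm s}^2\asymp\int\langle h\eta\rangle^{\pm2s}|\hat f|^2d\eta$. In particular,
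\begin{equation}\label{sup}
\|\delta_x\|_{-s}\lesssim h^{-m/2},\qquad h^m\|\diag A\|_\infty\lesssim\|A\|_{-s\to s},
\end{equation}
where the last norm is the operator norm from $\|\cdot\|_{-s}$ to $\|\cdot\|_s$.

Let $v>0$ be smooth and $Q=h^{2s}P+v$. By (\ref{norm}), $\langle f,Qf\rangle\asymp\|f\|_s^2$. So $R=Q^{-1}$ is comparable to $J^{-2s}$ as a quadratic form. Write $A^{(\alpha)}$ for the iterated commutator of $A$ with the fields in $X^\alpha$. Each $P^{(\alpha)}$ has order at most $2s$, so $Q^{(\alpha)}=h^{2s}P^{(\alpha)}+X^\alpha v$ satisfies $\|Q^{(\alpha)}\|_{s\to-s}\lesssim1$. From $[X,R]=-R[X,Q]R$ and induction,
\begin{equation}\label{comm}
\|R^{(\alpha)}\|_{-s\to s}\lesssim1\quad\text{for every }\alpha .
\end{equation}

Finally, let $X$ be one of the fields, and let $A$ and $[X,A]$ be bounded from $H^{-s}$ to $H^s$. Both have continuous kernels. As $X$ is divergence-free, the kernel of $[X,A]$ is the distributional derivative of the kernel of $A$ along $X_x+X_y$. Being continuous, it is also the classical derivative along the flow of this field. The flow preserves the diagonal, so
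\begin{equation}\label{deriv}
X\diag A=\diag[X,A].
\end{equation}

\medskip
\noindent\textbf{Proof of Proposition \ref{weyl}:}

By (\ref{sup})--(\ref{deriv}), the families $F_h(v)$ and $T_1u$ are bounded in every $C^\ell$. By the Arzel\`a--Ascoli theorem it suffices to prove pointwise convergence.

Take a chart centered at $x$ and a cutoff $\chi$ equal to 1 near 0. For a Schwartz function $\psi$, write $\psi_h(y)=\chi(y)h^{-m}\psi(y/h)$. Given $\varepsilon>0$, choose $\psi$ with
\[
\hat\psi\in C_c^\infty(\mathbb R^m\setminus0),\qquad \int\langle\eta\rangle^{-2s}|1-\hat\psi|^2d\eta\le\varepsilon^2 .
\]
Then $\|\delta_x-\psi_h\|_{-s}\lesssim\varepsilon h^{-m/2}$, with a constant independent of $\varepsilon$. Define $G$ by $\hat G=\hat\psi/\{\sigma(x,\cdot)+v(x)\}$. We claim that
\begin{equation}\label{param}
\|QG_h-\psi_h\|_{L^2}=o(h^{-m/2}).
\end{equation}
The function $G_h$ is bounded in $L^1$, so smoothing operators contribute $O(1)$ to $PG_h$ in $L^2$. The function $(1-\chi)h^{-m}G(\cdot/h)$ tends to zero in every Sobolev norm. Up to these errors, $h^m(QG_h)(hy)$ equals
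\[
(2\pi)^{-m}\int e^{iy\cdot\eta}\,h^{2s}p(hy,\eta/h)\,\hat G(\eta)\,d\eta+(\chi v)(hy)\,G(y),
\]
where $p$ is the local symbol of $P$, cut off outside a neighborhood of $\supp\chi$. On $\supp\hat G$, the function $h^{2s}p(hy,\eta/h)$ tends to $\sigma(x,\eta)$, and each of its $\eta$-derivatives is bounded uniformly in $y$ and $h$. So the expression tends to $\psi(y)$, and integration by parts bounds it by a multiple of $\langle y\rangle^{-m}$. Dominated convergence in $L^2(dy)$ gives (\ref{param}).

By (\ref{sup}), (\ref{comm}) and (\ref{param}),
\[
|F_h(v)(x)-G(0)|=h^m|\langle\delta_x,R(\delta_x-QG_h)\rangle|\lesssim\varepsilon+o(1).
\]
By the Cauchy--Schwarz inequality, $G(0)$ is within $O(\varepsilon)$ of
\[
(2\pi)^{-m}\int\{\sigma(x,\eta)+v(x)\}^{-1}d\eta=\omega(x)v(x)^{-b}.
\]
This proves the first limit.

The function $\theta\mapsto F_h(v+\theta u)(x)$ is convex near 0, with derivative $-T_1u(x)$ at 0. When convex functions converge pointwise to a differentiable function, their derivatives converge. This proves the second limit.
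\done

\noindent\textbf{Proof of Proposition \ref{unif}:}

(a) For $h\le1$ we have $\|f\|_{H^{-s}}\lesssim\|f\|_{-s}\le\|f\|_s\lesssim\|f\|_{H^s}$. Since the fields span every tangent space, $\sum_{|\alpha|\le q}\|X^\alpha f\|_{H^{\pm s}}\asymp\|f\|_{H^{q\pm s}}$. Finally, $H^{q-s}\subset C^{q/2}$ because $q>2s+m$.

For (b) and (c) we first prove two estimates for the Hilbert--Schmidt norm on $L^2(\mu)$:
\begin{equation}\label{hs}
\|\diag(J^{-s}BJ^{-s})\|_s\lesssim h^{-m/2}\|B\|_\HS,\qquad \|J^{-s}uJ^{-s}\|_\HS\asymp h^{-m/2}\|u\|_{-s}.
\end{equation}
If $a(x,y)$ is the kernel of $J^{-s}BJ^{-s}$, then $\|B\|_\HS$ is the norm of $a$ in the Hilbert tensor square of $(H^s,\|\cdot\|_s)$. Take cutoffs with $\sum\chi_i^2=1$ and replace $a$ by $\chi_i(x)\chi_i(y)a(x,y)$. This reduces the first estimate to a chart. There the Fourier transform of $a(x,x)$ is $(2\pi)^{-m}\int\hat a(\zeta-\eta,\eta)\,d\eta$. The estimate follows from the Cauchy--Schwarz inequality and
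\[
\int\langle h(\zeta-\eta)\rangle^{-2s}\langle h\eta\rangle^{-2s}d\eta\lesssim h^{-m}\langle h\zeta\rangle^{-2s}.
\]
The last bound holds because $2s>m$ and one of $|\eta|$, $|\zeta-\eta|$ is at least $|\zeta|/2$.

Conversely, every smooth $f$ equals $\diag(J^{-s}BJ^{-s})$ for some $B$ with $\|B\|_\HS\lesssim h^{m/2}\|f\|_s$. By a partition of unity we may assume that $f$ is supported in a fixed compact subset of a chart, on which a cutoff $\chi$ equals 1. Take
\[
a(x,y)=f(x)\,\psi((x-y)/h)\,\chi(y),
\]
with $\psi$ a fixed Schwartz function and $\psi(0)=1$. Without the factor $\chi$, its Fourier transform is $h^m\hat f(\zeta+\eta)\hat\psi(-h\eta)$. Since $\langle h\zeta\rangle\lesssim\langle h(\zeta+\eta)\rangle\langle h\eta\rangle$, its squared norm is at most a constant times
\[
h^{2m}\|f\|_s^2\int\langle h\eta\rangle^{4s}|\hat\psi(-h\eta)|^2d\eta\lesssim h^m\|f\|_s^2 .
\]
Now use the identity $\langle u,\diag(J^{-s}BJ^{-s})\rangle=\Tr(BJ^{-s}uJ^{-s})$. By duality, the first estimate in (\ref{hs}) gives the upper bound in the second, and the construction of $B$ from $f$ gives the lower bound.

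(b) By (a) and density we may take the $u_i$ smooth. Let $|\alpha|\le q$. By (\ref{deriv}) and the Leibniz rule, $X^\alpha T_j(u_1,\dots,u_j)$ is a sum of at most $(2j+1)^q$ terms
\begin{equation}\label{term}
h^m\diag\big\{R^{(\beta_0)}(X^{\gamma_1}u_1)R^{(\beta_1)}\cdots(X^{\gamma_j}u_j)R^{(\beta_j)}\big\},\qquad \sum|\beta_i|+\sum|\gamma_i|=|\alpha| .
\end{equation}
By (\ref{comm}), $R^{(\beta)}=J^{-s}B_\beta J^{-s}$ with $B_\beta$ uniformly bounded on $L^2$. Choose $i$ with $|\gamma_i|$ largest. Estimate $J^{-s}(X^{\gamma_i}u_i)J^{-s}$ in Hilbert--Schmidt norm by (\ref{hs}). For $l\ne i$, estimate $J^{-s}(X^{\gamma_l}u_l)J^{-s}$ in operator norm by $\|X^{\gamma_l}u_l\|_\infty$. By the first estimate in (\ref{hs}), the norm $\|\cdot\|_s$ of (\ref{term}) is at most
\begin{equation}\label{termbound}
c_1^j\,\|X^{\gamma_i}u_i\|_{-s}\prod_{l\ne i}\|X^{\gamma_l}u_l\|_\infty ,
\end{equation}
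with $c_1$ independent of $h$ and $j$, because the powers of $h$ cancel. Since $|\gamma_l|\le q/2$ for $l\ne i$, part (a) and the bound $(2j+1)^q\le3^{qj}$ give (b).

(c) For smooth $u$, the comparison of $R$ with $J^{-2s}$ and (\ref{hs}) give
\[
\langle u,T_1u\rangle=h^m\Tr(uRuR)\gtrsim h^m\|J^{-s}uJ^{-s}\|_\HS^2\gtrsim\|u\|_{-s}^2 .
\]
Also $\langle u,Ru\rangle\gtrsim\|u\|^2_{-s}$. Thus $A_\theta=\theta T_1+(1-\theta)R$ satisfies $\|u\|_{-s}\lesssim\|A_\theta u\|_s$, uniformly in $\theta\in[0,1]$. The Leibniz rule, (\ref{comm}) and (\ref{termbound}) with $j=1$ give
\[
\|X^\alpha A_\theta u-A_\theta X^\alpha u\|_s\lesssim\sum_{|\gamma|<|\alpha|}\|X^\gamma u\|_{-s}.
\]
Therefore
\[
\|X^\alpha u\|_{-s}\lesssim\|X^\alpha A_\theta u\|_s+\sum_{|\gamma|<|\alpha|}\|X^\gamma u\|_{-s}.
\]
Induction on $|\alpha|$ and density yield $\|u\|_{E_-}\lesssim\|A_\theta u\|_{E_+}$ for all $u\in E_-$, uniformly in $\theta$ and $h$.

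The method of continuity states that, under such a bound, $A_1$ is onto if and only if $A_0$ is onto (Gilbarg and Trudinger, 2001, Theorem 5.2). The operator $A_0=R$ maps $H^{q-s}$ onto $H^{q+s}$, since it inverts an operator of order $2s$. Hence $T_1=A_1$ is invertible, with the stated bound.
\done

\noindent\textbf{Proof of Proposition \ref{heat}:}

Put $y_j=m/2-j$. As $t\to0$, the following expansions hold in $C^\infty(\M)$ (Gilkey, 1995, Chapters 1 and 4):
\[
\diag e^{-t\Delta}\sim\sum_{j\ge0}a_jt^{-y_j},\qquad \diag e^{-t\Delta^s}\sim\sum_{j\ge0}\tilde a_jt^{-y_j/s},\qquad a_0=(4\pi)^{-m/2},\quad a_1=\frac{a_0\,\Sc}6 .
\]
The coefficients are related as in Fegan and Gilkey (1985). Indeed, after subtracting $1/V$, the two diagonals have Mellin transforms $\Gamma(y)\zeta(y)$ and $\Gamma(y)\zeta(sy)$, where $\zeta$ is the pointwise spectral zeta function of $\Delta$. Comparing residues gives, for $j=0,1$,
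\[
\tilde a_j=\frac{\Gamma(y_j/s)}{s\,\Gamma(y_j)}\,a_j ,
\]
where the fraction is read as 1 if $y_j=0$.

Now use $(\Delta^s+\tau)^{-1}=\int_0^\infty e^{-\tau t}e^{-t\Delta^s}dt$. The heat diagonal is bounded in every $C^\ell$ for $t\ge1$, and $y_0/s<1$. Hence
\[
\diag(\Delta^s+\tau)^{-1}=\sum_{j=0}^1\Gamma(1-y_j/s)\,\tilde a_j\,\tau^{y_j/s-1}+O(\tau^{-b-2/s}).
\]
By the reflection formula, the $j$th coefficient is $\pi a_j/\{s\,\Gamma(y_j)\sin(\pi y_j/s)\}$, read as $a_j$ if $y_j=0$. The ratio of the second coefficient to the first is $\kappa\,\Sc/6$.
\done

\end{document}
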